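# Decentralized 20 Questions with Complementary Views Can Need Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized 20 questions algorithm of Tsiligkaridis, Sadler and Hero, each agent bisects its own belief and averages with its neighbors. We construct networks on which this algorithm fails to combine information about the coordinates of a target in dimension $d\ge2$. The $M$ agents form $d$ equal groups on a complete graph, and each group queries one coordinate. The prior is uniform, the self-reliance is at most $1/100$, and the weight between groups is a sufficiently small constant independent of $M$. For every common error probability in $(0,1/2)$, every interior target and all large $M$, the mean-square error of each agent's posterior mean stays above a positive constant for $e^{cM}$ rounds. With error-free responses and a rational self-reliance, $2d$ agents suffice, and the beliefs never reach consensus or concentrate. On the same networks, rounding the queries to a grid of mesh $1/N$ locates the target's cell, in a time-averaged sense, in $O(\log N)$ rounds uniformly in $M$.

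## I. Introduction

Suppose that a sensor network must locate a target in the plane, and that some sensors can resolve only the first coordinate and the others only the second. No sensor can succeed alone, so this is a setting in which sharing beliefs should help. With passive observations and finitely many states, linear belief averaging does combine such complementary views [3].

Tsiligkaridis, Sadler and Hero [1] joined linear averaging to active queries: each agent asks a noisy question that bisects its current belief. They state consensus and consistency theorems for a scalar target, and they leave open the extension to higher dimensions and the rate of convergence.

We give a lower bound that bears on both questions. Our networks are complete graphs with symmetric weights, divided into $d$ groups that query one coordinate each. Under the restrictions on weights, prior and target listed in the abstract, we prove the following.

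- With noisy responses, for $e^{cM}$ rounds and with high probability, every belief gives mass at most $C\rho^{(1-\theta)(d-1)}$ to the ball of radius $\rho$ around the target (Thm. 1). Here $\theta$ can be made arbitrarily small by weakening the coupling, and $C$ does not depend on $M$.
- Over the same period the groups disagree, and every agent's mean-square error is bounded below by a constant (Thm. 2).
- With error-free responses and a rational self-reliance, the failure is permanent. Four agents suffice in the plane (Thms. 1 and 2).
- If the queries are rounded to a grid, the same networks learn the target's cell in a time that does not depend on $M$ (Thm. 3).

The analysis in [1] is governed by the ergodicity coefficient of the network and by a weighted sum of channel capacities. Both stay bounded away from their degenerate values in our examples. Hence a convergence theory for $d\ge2$ that allows complementary views cannot bound the learning time by these quantities, even with an additional factor subexponential in $M$.

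The mechanism is as follows. The belief density at the target grows like $e^{\lambda t}$ for some $\lambda>0$. A single group produces almost the same growth wherever its own coordinate is correct, and its queries approach that coordinate at almost the rate $\lambda$. The region resolved in one coordinate therefore has volume about $e^{-\lambda t}$ and holds a constant mass. The region resolved in two coordinates has volume about $e^{-2\lambda t}$ and holds almost none. To remove the misplaced mass, some agent would have to query far from the target again. Most of the proof shows that this does not happen for an exponentially long time.

Section II fixes notation and Section III discusses earlier work. Section IV describes the algorithm, and Section V gives the lower bound. Section VI treats rounded queries and Section VII concludes. Proofs are in the appendices.

## II. Notation

The target $X^*=(X_1^*,\dots,X_d^*)$ lies in $\mathcal X=[0,1]^d$. The agents $\mathcal N=\{1,\dots,M\}$ interact through a stochastic matrix $\mathbf A=\{a_{i,j}\}$. At time $t$, agent $i$ has a belief $\mathbb P_{i,t}$ with density $p_{i,t}$, and its estimate is the mean $\check X_{i,t}=\int x\,p_{i,t}(x)\,dx$. We write
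$$B_k(\rho)=\{x\in\mathcal X:|x_k-X_k^*|\le\rho\}.$$

The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the algorithm with $X^*$ fixed, and $\mathcal F_t$ is the history of the first $t$ rounds. The indicator function is $I(\cdot)$, and logarithms are natural.

The agents are divided into groups $G_1,\dots,G_d$ of size $n$, so $M=dn$. When a group $G_k$ is fixed, $\langle\cdot\rangle$ and a bar both denote the average over $i\in G_k$. In particular $\bar p^k_t=\langle p_{i,t}\rangle$. The average density of the agents outside $G_k$ is $\tilde p^k_t$.

## III. Prior Work

### A. Probabilistic Bisection

Probabilistic bisection is due to Horstein [4], and Burnashev and Zigangirov [5] analyzed a version on a grid. Jedynak, et al., [6] proved optimality under the entropy criterion, and Waeber, et al., [7] proved geometric convergence for one agent and a scalar target.

The closest work is [1], whose proof was revised in [2] and whose algorithm was extended to time-varying networks in [8]. We use none of these convergence results. Log-linear pooling is combined with bisection in [9]. It is combined with general adaptive queries on a finite hypothesis set, including planar examples, in [10]. These papers give performance guarantees. We know of no earlier lower bound for the algorithm of [1] that grows with the size of the network.

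### B. Linear Social Learning

Jadbabaie, et al., [3] introduced the averaging rule used here. For finitely many states and independent, identically distributed signals, they showed that a strongly connected network learns whenever its agents can jointly identify the state. The rate of linear pooling is studied in [11] and [12]. Kayaalp, et al., [12] show that one self-confident, poorly informed agent can slow down a whole network. Golub and Jackson [13] show that a group structure like ours slows repeated averaging by reducing the spectral gap.

In our examples all agents are equally reliable, their self-reliance is small, and the spectral gap is bounded below uniformly in $M$. The delay is caused by the choice of queries.

## IV. Decentralized 20 Questions with Complementary Views

We run the algorithm of [1] with query regions that are half-spaces normal to the agent's coordinate.

**Algorithm 1.** In each round $t\ge0$, every agent $i\in G_k$ does the following.

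1. Compute the median $\hat X_{i,t}$ of the $k$-th marginal of $p_{i,t}$.
2. Ask whether $X_k^*\le\hat X_{i,t}$, and receive a binary response $Y_{i,t+1}$.
3. With $l_i$ the likelihood of the response and $\mathcal Z_{i,t}$ the Bayes normalizer, set
$$p_{i,t+1}(x)=a_{i,i}\,p_{i,t}(x)\frac{l_i(Y_{i,t+1}\mid x)}{\mathcal Z_{i,t}}+\sum_{j\ne i}a_{i,j}\,p_{j,t}(x).\tag{1}$$

Let $\epsilon$ be the error probability and $\delta=1-2\epsilon$. Put $\xi_{i,t}=1$ if the response in round $t$ is correct, and $\xi_{i,t}=-1$ otherwise. Put $s_{i,t}(x)=1$ if $x$ and $X^*$ give the same true answer to the query, and $s_{i,t}(x)=-1$ otherwise. Bisection gives $\mathcal Z_{i,t}=1/2$, so
$$p_{i,t+1}(x)=\sum_j a_{i,j}\,p_{j,t}(x)+a_{i,i}\,\delta\,\xi_{i,t}\,s_{i,t}(x)\,p_{i,t}(x).\tag{2}$$
Thus the vector $(p_{i,t}(x))_i$ is multiplied in each round by a nonnegative matrix that depends on $x$ only through the signs $s_{i,t}(x)$.

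## V. Lower Bound for the Decentralized Algorithm

**Assumption 1** (Binary Symmetric Channels). Response errors are independent across agents and rounds, with common probability $\epsilon\in[0,1/2)$.

**Assumption 2** (Complete Graph with $d$ Groups). We have $d\ge2$, $n\ge2$ and $0<\kappa\le a\le1/100$. For $i\in G_k$,
$$a_{i,i}=a,\qquad a_{i,j}=\frac{1-a-\kappa}{n-1}\quad(j\in G_k\setminus\{i\}),\qquad a_{i,j}=\frac{\kappa}{M-n}\quad(j\notin G_k).$$

**Assumption 3** (Prior and Target). Every $p_{i,0}$ is uniform, and $X^*\in(0,1)^d$.

The matrix $\mathbf A$ is symmetric and its entries are at least $\kappa/M$. Its ergodicity coefficient is therefore at most $1-\kappa$. We treat two cases:

- the *noisy case*, in which $\epsilon>0$ and $n\ge n_0$;
- the *error-free case*, in which $\epsilon=0$, $a$ is rational and $n\ge2$.

The second case is a limiting one, since [1] assumes $\epsilon>0$.

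Fix $\theta\in(0,1/4]$ and set
$$\beta=a\delta^2,\qquad\lambda=\log(1+\beta),\qquad\lambda_\pm=(1\pm\theta/4)\lambda,\qquad\omega=\theta/100.$$
The proofs use a tolerance $\zeta\le\theta\beta/100$. Appendices C and D place further upper bounds on $\zeta$, which depend only on $(\epsilon,a,\theta)$. We require $\kappa\le\kappa_0:=\zeta$ and $n_0\ge1/\zeta$. The letter $C$ denotes constants that may depend on $(d,\epsilon,a,\theta,\kappa,X^*)$, but never on $n$ or on time.

For $i\in G_k$, let $U_{i,t}=\mathbb P_{i,t}(x_k>X_k^*)$. Let $\sigma_{i,t}=1$ if $U_{i,t}<1/2$, that is, if $X_k^*>\hat X_{i,t}$, and let $\sigma_{i,t}=-1$ otherwise. Define $\mathcal E_T\in\mathcal F_T$ as the event that
$$\big|\langle(\xi_{i,t}-\delta)s_{i,t}(x)p_{i,t}(x)\rangle\big|\le\zeta\,\bar p^k_t(x),\qquad\big|\langle(\xi_{i,t}-\delta)\sigma_{i,t}I(U_{i,t}\in J)\rangle\big|\le\zeta\tag{3}$$
for all $t<T$, all groups $G_k$, all $x$ and all intervals $J$. In the error-free case $\mathcal E_T$ always holds.

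The first lemma compares individual beliefs with group averages and bounds their growth.

**Lemma 1.**

(i) For $i\in G_k$ and $j\in\mathcal N$, pointwise on $\mathcal X$,
$$p_{i,t}\le2\bar p^k_t,\qquad\bar p^k_{t+1}\ge\bar p^k_t/2,\qquad p_{j,t+1}\ge(\kappa/d)\,\bar p^k_t.\tag{4}$$

(ii) In the noisy case there are $c,n_0>0$, depending only on $(d,\zeta)$, such that $\mathbb P(\mathcal E_T)\ge1-e^{-cM}\ge1/2$ for $T\le e^{cM}$.

(iii) On $\mathcal E_T$ we have $p_{j,t}\le2e^{\lambda_+t}$ for $t\le T$. If $t<T$ and a fraction $\nu$ of $G_k$ has $s_{i,t}(x)=-1$, then
$$\bar p^k_{t+1}(x)\ge(1+\beta-4\beta\nu-2\zeta)\,\bar p^k_t(x).\tag{5}$$

*Proof.* See Appendix A.

Lemmas 2–6 are deterministic statements on $\mathcal E_T$, with constants that do not depend on $T$. In Lemmas 2–4 we fix a group $G_k$. After a transient, its agents place about half of their mass on each side of the target.

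**Lemma 2.** For $t\le T$ we have $\max_iU_{i,t}-\min_iU_{i,t}<2a\delta$. There is a constant $t_0$ such that $|\bar U_t-1/2|\le3a$, and hence $U_{i,t}\in[0.45,0.55]$, for $t_0\le t\le T$.

*Proof.* See Appendix B.

The balance is nevertheless seldom exact.

**Lemma 3.** There are $h\in(0,1)$, depending only on $(\epsilon,a,\theta)$, and a constant $t_1\ge t_0$ such that the fractions $f_t=\langle I(|U_{i,t}-1/2|\le h)\rangle$ satisfy
$$\sum_{s\le t<s'}f_t\le\omega(s'-s)+1\qquad(t_1\le s<s'\le T).$$

*Proof.* See Appendix C.

For $z\in[0,1]\setminus\{X_k^*\}$, let $D_{i,t}(z)$ be the mass that agent $i$ gives to points whose $k$-th coordinate lies between $X_k^*$ and $z$. The next lemma is the main step. Once this mass is appreciable, the queries soon leave $z$ behind and do not return, although the other groups keep supplying mass beyond $z$.

**Lemma 4** (No Return). There is a constant $L$ with the following property. If $\bar D_s(z)\ge h/2$ for some $s\ge t_1$, then for $s+L\le t\le T$ and $i\in G_k$,
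$$\mathbb P_{i,t}(x_k>z)\le\theta\bar U_t\quad\text{if }z>X_k^*,\qquad\mathbb P_{i,t}(x_k<z)\le\theta(1-\bar U_t)\quad\text{if }z<X_k^*.$$
In particular, $\hat X_{i,t}$ lies strictly on the same side of $z$ as $X_k^*$.

*Proof.* See Appendix D.

Suppose $T\ge t_1$. Let $u_k(z)$ be the first $t\in[t_1,T]$ with $\bar D_t(z)\ge h/2$, and let $u_k(z)=T$ if there is none. Until that time, one correct coordinate is enough for almost maximal growth of the density.

**Lemma 5.** If $x_k=z$ and $t\le\min\{T,u_k(z)+L\}$, then $p_{j,t}(x)\ge e^{\lambda_-t}/C$ for every agent $j$. Moreover,
$$|z-X_k^*|\le Ce^{-\lambda_-u_k(z)}.\tag{6}$$

*Proof.* See Appendix E.

It follows that being close to the target in a second coordinate adds little density.

**Lemma 6.** Let $l\ne k$, $x_l\ne X_l^*$, $x_k\ne X_k^*$ and $u_l(x_l)\le u_k(x_k)$. Obtain $x'\in\mathcal X$ from $x$ by moving $x_l$ farther from $X_l^*$ on the same side. Then for all agents $j$ and all $t\le T$,
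$$p_{j,t}(x)\le C\,|x_l-X_l^*|^{-\theta}\,p_{j,t}(x').$$

*Proof.* See Appendix F.

We can now describe the beliefs. Each group learns its own coordinate exponentially fast, but no belief concentrates in two coordinates at once.

**Theorem 1.** Let Assumptions 1–3 hold, let $\theta\in(0,1/4]$, and let $\kappa\le\kappa_0$. The positive constants $\kappa_0,c,n_0$ depend only on $(d,\epsilon,a,\theta)$. There is $C$, independent of $n$, for which the statements below hold

- for all $t\le e^{cM}$, with probability at least $1-e^{-cM}$, in the noisy case;
- for all $t$ in the error-free case.

(a) For $i\in G_k$ and $\rho_t=Ce^{-(1-\theta)\lambda t}$,
$$|\hat X_{i,t}-X_k^*|\le\rho_t,\qquad\mathbb P_{i,t}(B_k(\rho_t))\ge1-\theta.$$

(b) For every agent $i$, every $\rho>0$ and every $S\subseteq\{1,\dots,d\}$ with $|S|\ge2$,
$$\mathbb P_{i,t}\Big(\bigcap_{k\in S}B_k(\rho)\Big)\le C\rho^{(1-\theta)(|S|-1)}.$$

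*Proof.* See Appendix G.

By (4) and (5) with $\nu=0$, every density at $X^*$ grows exponentially throughout this period. Growth of the density at the target, as established in [1, Lemma 5], therefore does not imply concentration here. The next theorem states the consequences for consensus and estimation.

**Theorem 2.** Under the hypotheses of Theorem 1, there are $\rho,t^*,c'>0$, independent of $n$, such that the following hold.

(a) At every time $t\ge t^*$ at which the conclusions of Theorem 1 hold, and for every $k$,
$$\mathbb P_{i,t}(B_k(\rho))\ge1-\theta\quad(i\in G_k),\qquad\mathbb P_{j,t}(B_k(\rho))\le2\theta\quad(j\notin G_k).$$

(b) In the noisy case, $\mathbb E\|\check X_{i,t}-X^*\|^2\ge c'$ for every agent $i$ and all $1\le t\le e^{cM}$.

(c) In the error-free case, for all $t$,
$$\max_i\|\check X_{i,t}-X^*\|+\max_i\|\check X_{i,t+1}-X^*\|\ge c'.$$

*Proof.* See Appendix H.

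## VI. Comparison with Rounded Queries

We now keep the network, the views and the pooling rule, and limit only the precision of the queries. Divide each axis into the cells $((m-1)/N,m/N]$, and let $Q$ be the product cell containing $X^*$. Each agent queries one of the two endpoints of the cell containing its median, chosen by a fair coin. It then applies (1) with the exact normalizer. Randomizing between adjacent grid points is an idea of [5], and the proof below adapts the logarithmic potential of [3] and [1].

**Theorem 3.** Let Assumptions 1–3 hold. With rounded queries, for every $T\ge1$,
$$\frac1T\sum_{t<T}\frac1M\sum_{i}\mathbb E\,\mathbb P_{i,t}(Q^c)\le\frac{4d}{\kappa\delta}\sqrt{\frac{d\log N}{aT}}.$$

*Proof.* See Appendix I.

Averaged over agents and time, rounded queries put most of the mass within distance $\rho$ of the target after $O(\log(1/\rho))$ rounds, whatever the value of $M$. For small fixed $\rho$, Theorem 1 shows that exact bisection has not done so after $e^{cM}$ rounds.

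## VII. Conclusion

Exact bisection can prevent linear belief averaging from combining complementary views. On complete graphs with weakly coupled groups, the delay is exponential in the number of noisy agents, and error-free agents can fail forever. Rounding the queries removes the dependence on the number of agents.

The bounds concern the beliefs and their means, which are the objects studied in [1]. They do not apply to an estimator that collects the medians of the different groups, which is accurate by Theorem 1(a). We have not optimized $\kappa_0$ or the bound on $a$, and we do not decide whether the noisy networks eventually converge. It also remains open whether the delay persists under strong coupling, or when every agent queries every coordinate.

## Appendix A. Proof of Lemma 1

Averaging (2) over $G_k$ gives
$$\bar p^k_{t+1}=(1-\kappa)\bar p^k_t+\kappa\tilde p^k_t+a\delta\langle\xi_{i,t}s_{i,t}p_{i,t}\rangle.\tag{7}$$

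(i) By (7), $\bar p^k_{t+1}\ge(1-a-\kappa)\bar p^k_t+\kappa\tilde p^k_t$, which gives the second bound in (4). For $j\notin G_k$, the third bound follows from the weights. In the error-free case, all agents of a group have the same belief by induction, and the remaining claims are immediate.

In the noisy case $n\ge100$. If $p_{i,t}\le2\bar p^k_t$, then
$$p_{i,t+1}\le\Big(4a+\frac n{n-1}(1-a-\kappa)\Big)\bar p^k_t+\kappa\tilde p^k_t\le2\bar p^k_{t+1}.$$
This proves the first bound by induction. For $j\in G_k$, it gives
$$p_{j,t+1}\ge(1-a-\kappa)\frac{n-2}{n-1}\,\bar p^k_t\ge\bar p^k_t/2.$$

(ii) Condition on $\mathcal F_t$, where $t<T$. All densities and signs at time $t$ are constant on each of at most $(nT+1)^d$ boxes cut out by the queries so far. Intervals $J$ select at most $n^2$ distinct nonempty subsets of a group.

Divide the first inequality of (3) by $\bar p^k_t(x)$. By (i), each inequality then concerns an average of $n$ independent centered variables, each with range of length at most $4$. Hoeffding's inequality [14] bounds its failure probability by $2e^{-n\zeta^2/8}$. Hence
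$$\mathbb P(\mathcal E_T^c)\le2dT\big((nT+1)^d+n^2\big)e^{-n\zeta^2/8}.$$
Take $c=\zeta^2/(16d(d+2))$ and $n_0$ large.

(iii) By (3), the last term of (7) is within $\zeta\bar p^k_t$ of $\beta\langle s_{i,t}p_{i,t}\rangle$. By (i),
$$(1-4\nu)\bar p^k_t\le\langle s_{i,t}p_{i,t}\rangle\le\bar p^k_t.$$
This gives (5). It also shows that $\max_k\bar p^k_t$ grows by a factor of at most $1+\beta+\zeta\le e^{\lambda_+}$ per round. ∎

## Appendix B. Proof of Lemma 2

For $z\in[0,1]$ put $W_{i,t}=\mathbb P_{i,t}(x_k>z)$, and let $\mu(w)=\min\{w,1-w\}$. Since the query bisects the belief,
$$\int_{x_k>z}s_{i,t}\,p_{i,t}\,dx=\sigma_{i,t}\,\mu(W_{i,t}).$$
Write $[\zeta]$ for a term of absolute value at most $2\zeta$. Integrating (2) and (7), and using (3) for the latter, we obtain
$$W_{i,t+1}=aW_{i,t}+a\delta\,\xi_{i,t}\sigma_{i,t}\,\mu(W_{i,t})+(1-a)\bar W_t+[\zeta],\tag{8}$$
$$\bar W_{t+1}=\bar W_t+\beta\langle\sigma_{i,t}\,\mu(W_{i,t})\rangle+[\zeta].\tag{9}$$
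The error in (8) is at most $\kappa+1/n$ in the noisy case and at most $\kappa$ in the error-free case. Taking $z=X_k^*$ gives the same equations for $U_{i,t}$.

The range $R_t=\max_iU_{i,t}-\min_iU_{i,t}$ satisfies $R_0=0$ and $R_{t+1}\le aR_t+a\delta+4\zeta$. Hence $R_t<2a\delta$.

Suppose that $\bar U_t\le1/2-2a$. Then all queries of $G_k$ lie to the left of $X_k^*$. Integrating (5) over $\{x_k>X_k^*\}$ with $\nu=0$ gives $\bar U_{t+1}\ge(1+\beta/2)\bar U_t$. In the same way, $1-\bar U_t$ grows by this factor when $\bar U_t\ge1/2+2a$.

By (9), $|\bar U_{t+1}-\bar U_t|\le a$. Starting from $1-X_k^*$, the sequence therefore enters $[1/2-3a,1/2+3a]$ within a constant time and stays there. ∎

## Appendix C. Proof of Lemma 3

*Noisy case.* Let $F_t(w)$ be the largest fraction of $G_k$ whose values $U_{i,t}$ lie in one closed interval of length $w$. Put $\phi_\pm(u)=a(u\pm\delta\mu(u))$. Both maps are increasing, with slopes at least $2a\epsilon$.

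By (8), $U_{i,t+1}$ equals $\phi_\pm(U_{i,t})$ plus a common shift plus $[\zeta]$, where the sign is $\xi_{i,t}\sigma_{i,t}$. For $t\ge t_0$ and $i,j\in G_k$, Lemma 2 gives
$$\phi_+(U_{i,t})-\phi_-(U_{j,t})\ge0.9a\delta-2a^2\delta>a\delta/2.$$

Let $4\zeta\le w\le a\delta/4$, and consider the agents whose values $U_{i,t+1}$ lie in a given interval of length $w$. Their values $\phi_\pm(U_{i,t})$ lie in an interval of length $2w\le a\delta/2$. They therefore share one sign, and their values $U_{i,t}$ lie in an interval $J$ of length $w/(a\epsilon)$. By (3), the fraction of $G_k$ that lies in $J$ and has that sign is
$$\Big\langle I(U_{i,t}\in J)\,\frac{1\pm\xi_{i,t}\sigma_{i,t}}2\Big\rangle\le(1-\epsilon)\langle I(U_{i,t}\in J)\rangle+\zeta.$$
Hence $F_{t+1}(w)\le(1-\epsilon)F_t(w/(a\epsilon))+\zeta$.

Choose $m$ with $(1-\epsilon)^m\le\omega/2$. Set $2h=(a\epsilon)^ma\delta/4$, and require $\zeta\le\min\{h/2,\epsilon\omega/2\}$. Iterating $m$ times gives
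$$f_t\le F_t(2h)\le(1-\epsilon)^m+\zeta/\epsilon\le\omega\qquad\text{for }t\ge t_1:=t_0+m.$$

*Error-free case.* The group shares the values $v_t=2U_{i,t}-1$ and $\sigma_t=\sigma_{i,t}$. Equation (7) gives
$$v_{t+1}=(1+a)v_t+a\sigma_t+[\zeta].$$
Let $m=\lceil1/\omega\rceil$. Let $h_0$ be the minimum of $|a\sum_{q<j}\pm(1+a)^q|$ over $1\le j\le m$ and all choices of signs. A polynomial with coefficients $\pm1$ has no rational root other than $\pm1$, so $h_0>0$.

Set $h=2^{-m}h_0/8$ and require $\zeta\le h$. If $|v_t|\le2h$, then for $1\le j\le m$,
$$|v_{t+j}|\ge h_0-2^m(2h+2\zeta)\ge h_0/2>2h.$$
Thus $f_t\in\{0,1\}$, and the times with $f_t=1$ are more than $m$ apart. Take $t_1=t_0$. ∎

## Appendix D. Proof of Lemma 4

We treat $z>X_k^*$. For the other side, replace $(W,U,\sigma)$ by $(1-W,1-U,-\sigma)$. This preserves (8), (9) and Lemmas 2 and 3, and the value of $\sigma_i$ at a tie $U_i=1/2$ plays no role below.

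We drop the index $t\ge t_1$ and use a prime for time $t+1$. Note that $0\le W_i\le U_i$. Define
$$r=\bar W/\bar U,\qquad e_i=W_i-rU_i,\qquad E=\langle|e_i|\rangle,\qquad\Psi=r+10\beta E,\qquad H=\langle(2U_i-1)_+\rangle.$$
We also have $e_i=(1-r)U_i-(U_i-W_i)$. The two expressions for $e_i$ give $E\le2\min\{r,1-r\}$, and so
$$r\le\Psi\le r+\tfrac15\min\{r,1-r\}.\tag{10}$$

*Step 1: one round.* Since $\mu(w)=w-(2w-1)_+$,
$$\mu(W_i)-r\mu(U_i)=e_i+g_i,\qquad g_i=r(2U_i-1)_+-(2W_i-1)_+.$$
The term $g_i$ vanishes unless $U_i>1/2$, so $\sigma_ig_i=-g_i$. Replacing $W_i$ by $rU_i$ changes $g_i$ by at most $2|e_i|$ and turns it into
$$g_i^0=\min\{r(2U_i-1)_+,\,1-r\}\ge0.$$
Put $\Gamma=\langle g_i^0\rangle$, so that $\Gamma\ge\min\{r,1-r\}H$.

Let $y_i=W_i'-rU_i'$. Using $\bar W-r\bar U=0$ in (8) and (9), we find
$$\langle|y_i|\rangle\le4aE+a\Gamma+4\zeta,\qquad\langle y_i\rangle\le\beta(3E-\Gamma)+4\zeta.$$
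Now $r'-r=\langle y_i\rangle/\bar U'$ with $1/3\le\bar U'\le1$, and $e_i'=y_i-(r'-r)U_i'$. Therefore
$$r'-r\le\beta(9E-\Gamma)+12\zeta,\qquad E'\le2\langle|y_i|\rangle\le8aE+2a\Gamma+8\zeta.$$
Since $a\le1/100$,
$$\Psi'-\Psi\le\beta\big[(80a-1)E+(20a-1)\Gamma\big]+13\zeta\le-\tfrac45\beta\min\{r,1-r\}H+13\zeta.\tag{11}$$

*Step 2: $H$ is often positive.* Consider $L_0=\lceil60/\delta^2\rceil$ consecutive rounds between times $t_1$ and $T$. Let $\varphi_t$ be the fraction of the group with $U_{i,t}\ge1/2$. Lemma 2 gives $\langle\sigma_i\mu(U_i)\rangle\ge0.45-\varphi_t$. Sum (9) for $U$ over these rounds. Since $\bar U$ changes by at most $6a$, the average of $\varphi_t$ is at least
$$0.45-\frac{6}{\delta^2L_0}-\frac{2\zeta}\beta\ge0.3.$$
By Lemma 3, the average of $f_t$ is at most $\omega+1/60$. In some round, therefore, at least one eighth of the group has $U_{i,t}>1/2+h$. In that round $H\ge h/4$.

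*Step 3: iteration.* Put $\eta=\min\{h/5,\theta/4\}$ and $\gamma=\beta\eta h/5$. Require $13\zeta L_0\le\gamma/2$. By (11), $\Psi$ rises by at most $\gamma/2\le\eta/10$ during any $L_0$ or fewer rounds.

At time $s$ we have $1-r\ge\bar D_s(z)\ge h/2$, so (10) gives $\Psi\le1-2\eta$. Consider any block of $L_0$ rounds that starts with $\Psi\le1-2\eta$. Throughout the block, $r\le\Psi\le1-\eta$. In the round supplied by Step 2 there are two possibilities.

- If $r\ge\eta$, the negative term in (11) has size at least $\gamma$. Then $\Psi$ falls by at least $\gamma/2$ over the block.
- If $r<\eta$, then $\Psi\le1.2\eta$ by (10). The block then ends with $\Psi\le1.3\eta$.

In both cases the next block again starts with $\Psi\le1-2\eta$. After $L=L_0\lceil2/\gamma\rceil$ rounds, $\Psi\le1.3\eta$ at the end of every block, and $r\le1.4\eta\le\theta/2$ at every time up to $T$. Finally, (4) gives $W_i\le2\bar W\le\theta\bar U<1/2$. ∎

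## Appendix E. Proof of Lemma 5

Let $t_1\le t<u_k(z)$ and $x_k=z$. If $i\in G_k$ has $s_{i,t}(x)=-1$, its median lies between $X_k^*$ and $z$. Hence
$$|U_{i,t}-1/2|\le D_{i,t}(z)\le2\bar D_t(z)<h.$$
So (5) applies with $\nu\le f_t$, and
$$\log\frac{\bar p^k_{t+1}(x)}{\bar p^k_t(x)}\ge\lambda-8\beta f_t-4\zeta.$$
Since $\lambda\ge\beta/2$, we have $8\beta\omega+4\zeta\le\theta\lambda/4$. Summing with Lemma 3 gives growth at rate $\lambda_-$, up to a constant factor.

By (4), the first $t_1$ rounds and at most $L$ further rounds cost another constant factor. The last inequality in (4) transfers the bound to every agent.

For every $z'$ between $X_k^*$ and $z$ we have $u_k(z')\ge u_k(z)$. At time $u_k(z)$, each density is thus at least $e^{\lambda_-u_k(z)}/C$ on a slab of volume $|z-X_k^*|$. The total mass is one, which gives (6). ∎

## Appendix F. Proof of Lemma 6

Put $u=u_l(x_l)$. Since $x_k'=x_k$ and $u\le u_k(x_k)$, Lemmas 1(iii) and 5 give, for all $j$ and all $t\le\min\{T,u+L\}$,
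$$\frac{p_{j,t}(x)}{p_{j,t}(x')}\le Ce^{(\lambda_+-\lambda_-)u}\le Ce^{\theta\lambda_-u}\le C|x_l-X_l^*|^{-\theta}.$$
The last step uses (6).

Suppose $u+L<T$. By Lemma 4, no query of $G_l$ from time $u+L$ to $T$ separates $x$ from $x'$. The other groups query coordinates in which $x$ and $x'$ agree. By (2), the two vectors of densities are multiplied by the same nonnegative matrices from time $u+L$ onward, and this preserves the inequality. ∎

## Appendix G. Proof of Theorem 1

By Lemma 1(ii), it suffices to prove (a) and (b) on $\mathcal E_T$ for $t\le T$, with $C$ independent of $T$. Equation (2) gives $p_{i,t}\le2^t$, so both claims are trivial if $T<t_1$. Assume $T\ge t_1$.

(a) With $C$ as in (6), every $z$ with $|z-X_k^*|>Ce^{-\lambda_-(t-L)}$ has $u_k(z)<t-L$. Apply Lemma 4 on both sides of $X_k^*$. The two tail bounds sum to $\theta$, and $\lambda_-\ge(1-\theta)\lambda$.

(b) Let $\rho_0=\frac12\min_k\min\{X_k^*,1-X_k^*\}$. By enlarging $C$, we may assume $\rho\le\rho_0$. Take $x$ with $0<|x_l-X_l^*|\le\rho$ for all $l\in S$, and choose $k\in S$ maximizing $u_k(x_k)$.

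Apply Lemma 6 to each $l\in S\setminus\{k\}$ in turn. Average the new coordinate $x_l'$ over the outer half of its side of $X_l^*$, which is an interval of length at least $\rho_0$. This gives
$$p_{i,t}(x)\le C\sum_{k\in S}\pi_k(x)\prod_{l\in S\setminus\{k\}}|x_l-X_l^*|^{-\theta},$$
where $\pi_k$ is the marginal density of $p_{i,t}$ in the coordinates outside $S\setminus\{k\}$. Now integrate over $\bigcap_{l\in S}B_l(\rho)$. Each $\pi_k$ contributes at most $1$, and each of the other $|S|-1$ factors contributes at most $2\rho^{1-\theta}/(1-\theta)$. ∎

## Appendix H. Proof of Theorem 2

Choose $\rho$ with $C\rho^{1-\theta}\le\theta$, and an integer $t^*$ with $\rho_{t^*}\le\rho/2$. The first claim of (a) is Theorem 1(a). For $j\in G_l$ with $l\ne k$,
$$\mathbb P_{j,t}(B_k(\rho))\le\mathbb P_{j,t}\big(B_k(\rho)\cap B_l(\rho)\big)+\mathbb P_{j,t}\big(B_l(\rho)^c\big)\le2\theta.$$

For $i\in G_k$, put $\Delta_{i,t}=\int|x_k-\hat X_{i,t}|\,p_{i,t}(x)\,dx$. We claim that on $\mathcal E_t$ this is at least a constant $c_0>0$.

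If $t\le t^*$, the bound $p_{i,t}\le2^{t^*}$ gives $\Delta_{i,t}\ge2^{-t^*}/4$. If $t>t^*$, apply Appendix G with $T=t$. Since $p_{i,t}\ge\kappa\tilde p^k_{t-1}$, part (a) shows that agent $i$ has mass at least $\kappa/2$ outside $B_k(\rho)$. Its median is within $\rho/2$ of $X_k^*$, so $\Delta_{i,t}\ge\kappa\rho/4$. This proves the claim.

Integrating $x_k$ against (2) gives
$$[\check X_{i,t+1}]_k=\sum_ja_{i,j}[\check X_{j,t}]_k+a\delta\,\xi_{i,t}\sigma_{i,t}\Delta_{i,t}.$$
In the noisy case, the conditional variance of this quantity given $\mathcal F_t$ is $a^2\delta^2(1-\delta^2)\Delta_{i,t}^2$. Since $\mathcal E_t\in\mathcal F_t$ and $\mathbb P(\mathcal E_t)\ge1/2$, part (b) follows.

In the error-free case, the last term of the identity has absolute value at least $ac_0$. Subtracting $X_k^*$ and using the triangle inequality gives (c). ∎

## Appendix I. Proof of Theorem 3

Let $Q_k$ be the slab of points whose $k$-th coordinate is in the same cell as $X_k^*$. For $i\in G_k$, put $q_{i,t}=\mathbb P_{i,t}(Q_k^c)$.

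Every likelihood is constant on $Q$. Let $R_{i,t}=l_i(Y_{i,t+1}\mid X^*)/\mathcal Z_{i,t}$. Concavity of the logarithm in (1), and the fact that $\mathbf A$ is doubly stochastic, give
$$\sum_i\log\mathbb P_{i,t+1}(Q)\ge\sum_i\log\mathbb P_{i,t}(Q)+a\sum_i\log R_{i,t}.$$

Given the history and the query, let $w$ be the agent's mass on the side not containing $X^*$. The conditional mean of $\log R_{i,t}$ is the divergence between Bernoulli laws with parameters $1-\epsilon$ and $1-\epsilon-\delta w$. By Pinsker's inequality [15], it is at least $2\delta^2w^2$.

One of the two candidate queries has $w\ge q_{i,t}/2$. Indeed, if the median is in the target's cell, the two values of $w$ sum to $q_{i,t}$. Otherwise the endpoint nearer the target has $w\ge1/2$. Hence $\mathbb E[\log R_{i,t}\mid\mathcal F_t]\ge\delta^2q_{i,t}^2/4$. Since $\mathbb P_{i,0}(Q)=N^{-d}$ and $\mathbb P_{i,t}(Q)\le1$,
$$\sum_{t\ge0}\frac1M\sum_i\mathbb E\,q_{i,t}^2\le\frac{4d\log N}{a\delta^2}.\tag{12}$$

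All off-diagonal weights are at least $\kappa/M$, and $n\ge2$. Therefore $\bar p^k_{t+1}\ge\frac{\kappa}{2M}\sum_jp_{j,t}$. A union bound over the coordinates gives
$$\frac1M\sum_j\mathbb P_{j,t}(Q^c)\le\frac{2d}{\kappa}\cdot\frac1M\sum_iq_{i,t+1}.$$
Average over $t<T$, and apply the Cauchy–Schwarz inequality and (12). ∎
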